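# A Contraction Proof for Relative Q-learning in Average Reward Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mannor's convergence theorem for asynchronous relative Q-learning in average reward zero-sum stochastic games. Half a step of the mean update is a contraction in an explicit norm. One estimate over short blocks of time then gives both boundedness and convergence, with no differential equation. The printed theorem is missing a hypothesis and fails in a one-state game. We prove it under the original hypotheses when the learning rate is $o(1/n)$. For all other admissible rates we prove it after adding the sampling assumption that Mannor makes for his second algorithm.

## 1 Introduction

Relative Q-learning was analyzed for Markov Decision Processes (MDPs) in [ABB01] and extended to zero-sum stochastic games in [Man04]. Theorem 1 of [Man04] asserts almost sure convergence when the game has a recurrent state, the learning rate is regular, and every state-action-action triplet is played a positive fraction of the time.

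The existing argument has four layers:

1. The optimality equation has a solution, unique up to a constant.
2. A theorem on non-expansive flows [BS97] gives stability of an auxiliary ordinary differential equation (ODE), which is transferred to the ODE of the algorithm.
3. A rescaled ODE shows that the iterates are bounded [BM00].
4. Bounded asynchronous iterates track the ODE [Bor98, Bor00].

Yu, Wan and Sutton [YWS24] observe that the asynchronous case of the third layer is asserted in [BM00] without an explicit proof, and they supply one by a stopping-time construction. The resulting analysis, carried out for MDPs in [WYS24], is the simplest complete one we know of for the asynchronous algorithm. Recent finite-time analyses concern synchronous updates [KCSB26, Lee26], or other algorithms run under a fixed behavior policy [CN25, CCSW26].

We replace the four layers by a contraction inequality and a block estimate. These rest only on Banach's fixed point theorem and the convergence of $L^2$-bounded martingales. A separate lemma on numerical sequences puts the sampling assumptions into the form we use.

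Several ideas come from earlier work. Damping the dynamic programming operator goes back to [Sch71]. For unichain games, a power of the damped operator contracts the span seminorm [AGNT23]. Closest to our inequality is [CCSW26], where the operator of a lazy MDP contracts in one step, in a seminorm defined by a supremum over policies and horizons. Our norm is given by a formula, is checked in one step, covers games, and also controls the additive constant. Its weights are modeled on those used for shortest path problems in [Tse90], and the check imitates the usual coupling of two lazy Markov chains. Freezing the iterate on a short block is a standard averaging device [KY97]. For synchronous schemes, boundedness and convergence are derived together from exponential stability in [Vid22].

The statement in [Man04] cannot be proved exactly as printed: with learning rate $1/n$, the opponent can play each action a positive fraction of the time and still prevent convergence. The failures of related algorithms in [CN25, AZ26] arise from learning rates indexed by global time. Ours occurs with rates indexed by visit counts.

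Section 2 describes the model, and Section 3 states the convergence theorem. Section 4 gives the counterexample, and Section 5 concludes. The convergence proof is in the appendix.

## 2 Model and Preliminaries

### 2.1 Model

The game has states $\mathcal S=\{1,\dots,S\}$ and finite action sets $\mathcal A$ for the maximizer P1 and $\mathcal B$ for the minimizer P2. The letters $i,j$ denote triplets in $I=\mathcal S\times\mathcal A\times\mathcal B$, and $i_n=(s_n,a_n,b_n)$ is the triplet played at time $n$. Both players may use arbitrary history-dependent policies.

Given the history up to and including $i_n$, the next state $s_{n+1}$ has law $P(\cdot|i_n)$. The reward $r_n$ has conditional mean $r(i_n)$ and conditional variance bounded by a constant. We write $e$ for a vector of ones.

### 2.2 A Stability Assumption

Our assumptions are those of [Man04] and carry the same numbers.

**Assumption 1 (Recurrent State).** *Some state $s^*$ is reached with probability 1, from every initial state, under every pair of stationary policies.*

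### 2.3 Optimal Q-vectors

For $Q\in\mathbb R^I$, let $FQ(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$. The value of a matrix game is monotone in the entries and commutes with adding a constant. Hence

$$\min_{a,b}\,(Q-Q')(s,a,b)\;\le\; FQ(s)-FQ'(s)\;\le\;\max_{a,b}\,(Q-Q')(s,a,b). \tag{2.1}$$

The stochastic game has value $v$ if P1 can keep the lower limit of the expected average reward at or above $v$, and P2 can keep the upper limit at or below $v$. An *optimal Q-vector* has the form $Q(i)=r(i)+\sum_sP(s|i)H(s)$, where $H$ satisfies the optimality equation $FQ=H+ve$. Adding a constant to an optimal Q-vector gives another one.

## 3 Relative Q-learning

Let $f:\mathbb R^I\to\mathbb R$ be $L$-Lipschitz in the sup norm, with $f(Q+te)=f(Q)+t$ for all real $t$. The scaling condition $f(tQ)=tf(Q)$ of [Man04] will not be needed.

Let $\gamma(n)>0$ be a deterministic learning rate and put $\Gamma(n)=\sum_{k\le n}\gamma(k)$. Let $N(n,i)$ count the plays of $i$ at times $1,\dots,n$, and put $\alpha_n(i)=1_{\{i_n=i\}}\gamma(N(n,i))$. Starting from any $Q_1$, the algorithm is

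$$Q_{n+1}(i)=Q_n(i)+\alpha_n(i)\big(r_n+FQ_n(s_{n+1})-f(Q_n)-Q_n(i)\big). \tag{3.2}$$

Its mean direction $h$ is given by

$$g(Q,i,s)=r(i)+FQ(s)-f(Q)-Q(i),\qquad h(Q)(i)=\sum_sP(s|i)\,g(Q,i,s).$$

**Proposition 1.** *Under Assumption 1, the map $G(Q)=Q+\frac12h(Q)$ is a contraction in a norm on $\mathbb R^I$. Its fixed point $Q^*$ is the unique optimal Q-vector with $f(Q^*)=v$.*

The proof is in Appendix A.1. This $Q^*$ is the equilibrium of the ODE studied in [Man04]. The remaining assumptions concern the learning rate and the sampling.

**Assumption 2 (Learning Rate).**

1. *For each $x\in(0,1)$, $\ \sup_{k\ge1/x}\gamma(\lfloor xk\rfloor)/\gamma(k)<\infty$.*
2. *$\sum_n\gamma(n)=\infty$ and $\sum_n\gamma(n)^2<\infty$.*
3. *For each $x\in(0,1)$, $\ \Gamma(\lfloor yn\rfloor)/\Gamma(n)\to1$ uniformly in $y\in[x,1]$.*

**Assumption 3 (Often Updates).** *For some constant $\delta>0$, almost surely $\liminf_nN(n,i)/n\ge\delta$ for all $i$.*

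**Assumption 4 (Even Sampling).** *Let $M(n,x)=\min\{m\ge n:\sum_{k=n}^m\gamma(k)\ge x\}$ and*

$$A_i(n,x)=\sum_{k=N(n,i)}^{N(M(n,x),i)}\gamma(k).$$

*For all $x>0$ and all $i,j$, the ratio $A_i(n,x)/A_j(n,x)$ almost surely has a limit as $n\to\infty$.*

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold. If $n\gamma(n)\to0$, or if Assumption 4 holds, then the iterates (3.2) converge to $Q^*$ with probability 1.*

The proof is in Appendix A.2. Theorem 1 of [Man04] claims this conclusion from Assumptions 1–3 alone. That paper imposes Assumption 4 only on its second algorithm, whereas the analyses in [ABB01, YWS24] require it for relative Q-learning too.

## 4 The Often Update Requirement

We now show that Assumptions 1–3 are not enough. The learning rate and the function $f$ below are both among the examples offered in [Man04].

**Theorem 2.** *There are a one-state game with deterministic rewards and a deterministic policy of P2 for which Assumptions 1–3 hold, $\gamma(n)=1/n$, $f$ is a coordinate of $Q$, $Q_1=0$, and $Q_n$ does not converge.*

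*Proof.* P1 has one action. P2 has actions 1 and 2, with rewards $1$ and $0$. Take $f(Q)=Q(1)$ and write $x=Q(1)$, $y=Q(2)+1$. An update with step size $\gamma$ reads

$$\text{action 1: }\ x\leftarrow x+\gamma\min(1-x,\;y-2x),\qquad \text{action 2: }\ y\leftarrow y+\gamma\min(1-y,\;-x).$$

P2 first plays 2 and then 1, which gives $(x,y)=(1,1)$. Let $R=2^{100}$. In round $t=0,1,\dots$, P2 plays action 1 until its count is $R^{t+1}$, and then action 2 until its count is $R^{t+1}$. Assumption 3 holds with $\delta=1/(R+1)$. Each of the two runs uses the step sizes $1/k$ for $R^t<k\le R^{t+1}$. These are at most $1/2$ and satisfy

$$\prod_k(1-1/k)=1/R,\qquad \Lambda:=\sum_k1/k\in[\ln(R/2),\ln R]\subset[68,70].$$

Suppose a round starts with $x,y\in[-70,1]$ and $|y|\ge1/2$. We show that it ends with the same bounds and with the sign of $y$ reversed.

In the first run, the function $x\mapsto\min(1-x,y-2x)$ vanishes at $y/2$ and has slopes $-1$ and $-2$. So each step multiplies $x-y/2$ by a number in $[0,1-\gamma]$. The run ends with $|x-y/2|\le71/R\le|y|/4$, so that $x$ lies between $y/4$ and $3y/4$. The second run has two cases.

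- If $y\ge1/2$, then $x\in[1/8,3/4]$ and each step subtracts $\gamma x$ from $y$. The final value is $y-\Lambda x\in[-70,-1/2]$.
- If $y\le-1/2$, then $-x\ge|y|/4\ge(1-y)/12$. Each step multiplies $1-y$ by a number in $[0,1-\gamma/12]$, which preserves $-x\ge(1-y)/12$. At the end, $0\le1-y\le71\exp(-68/12)<1/2$.

Thus $y\ge1/2$ and $y\le-1/2$ both occur infinitely often. $\square$

The step of [Man04] that fails is the final passage from the synchronous to the asynchronous algorithm.

## 5 Concluding Remarks

A recurrent state makes the damped relative operator a contraction, so relative Q-learning can be analyzed without the ODE method. The proof needs neither bounded rewards, nor homogeneity of $f$, nor the eventual monotonicity of $\gamma$ assumed in [YWS24]. From the sampling it needs only that different triplets accumulate asymptotically equal step sizes (Lemma 1 below). We have not treated the second algorithm of [Man04], which is based on shortest path games.

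## A Appendix

No result from the works above is used in the proofs.

### A.1 Proof of Proposition 1

**The norm.** Number the states one at a time, starting with $s^*=1$. As long as unnumbered states remain, one of them enters the numbered set with positive probability under every pair of actions. Otherwise a pair of stationary policies would avoid $s^*$ forever. Give that state the next number. Writing $\ell(i)=\min\{s:P(s|i)>0\}$, we obtain

$$\ell(s,a,b)<s\qquad\text{for all }s>1\text{ and all }a,b. \tag{A.3}$$

Let $p$ be the smallest positive transition probability, let $\varepsilon=p/3$, and define

$$\|x\|=\max\left\{\max_{i,j}\frac{|x(i)-x(j)|}{1-\varepsilon^{\ell(i)+\ell(j)}},\ \ \frac{\|x\|_\infty}{L+1}\right\}.$$

**The contraction.** Given $Q$ and $Q'$, put

$$x=Q-Q',\qquad \rho=\|x\|,\qquad V=FQ-FQ',\qquad y(i)=\sum_sP(s|i)V(s).$$

Then $z=G(Q)-G(Q')$ satisfies $2z=x+y-(f(Q)-f(Q'))e$. By (2.1), all entries of $x$, $V$ and $y$ lie in the interval $[\min x,\max x]$, whose length is at most $\rho$.

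In particular, $|f(Q)-f(Q')-y(i)|=|f(Q)-f(Q'+y(i)e)|\le L\rho$. Together with $|x(i)|\le(L+1)\rho$, this gives

$$\|z\|_\infty\le(L+\tfrac12)\rho. \tag{A.4}$$

Now fix $i,j$ and let $k=\ell(i)+\ell(j)$. Group the terms in two ways:

$$\begin{aligned}2\big(z(i)-z(j)\big)&=[y(i)-x(j)]+[x(i)-y(j)]\\&=[y(i)-y(j)]+[x(i)-x(j)].\end{aligned}$$

Each bracket is at most $\rho$. We claim that one of them is at most $(1-p\varepsilon^{k-1})\rho$.

- Suppose $s=\ell(i)>1$. By (A.3), each triplet $i'$ at state $s$ has $\ell(i')+\ell(j)\le k-1$, so $x(i')-x(j)\le(1-\varepsilon^{k-1})\rho$. By (2.1), $V(s)-x(j)$ obeys the same bound. The bracket $y(i)-x(j)$ is an average in which this term has weight at least $p$ and all other terms are at most $\rho$.
- If $\ell(j)>1$, the same argument applies to $x(i)-y(j)$.
- If $\ell(i)=\ell(j)=1$, both $y(i)$ and $y(j)$ give weight at least $p$ to $V(1)$. Hence $y(i)-y(j)\le(1-p)\rho$.

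This proves the claim. Since $p\varepsilon^{k-1}=3\varepsilon^k$, and $i,j$ can be exchanged,

$$|z(i)-z(j)|\le\big(1-\tfrac32\varepsilon^k\big)\rho. \tag{A.5}$$

The coefficients of $\rho$ in (A.4) and (A.5) are strictly smaller than the corresponding denominators in the norm. There are finitely many of them, so $\|z\|\le\beta\rho$ for a constant $\beta<1$.

**The fixed point.** By Banach's theorem, $h$ has a unique zero $Q^*$. If P1 always plays a maximin action of $Q^*(s_n,\cdot,\cdot)$, then $\mathbb E\,Q^*(i_n)\ge\mathbb E\,FQ^*(s_n)$. Since $h(Q^*)=0$, this says

$$\mathbb E\,r_n\ge f(Q^*)+\mathbb E\,FQ^*(s_n)-\mathbb E\,FQ^*(s_{n+1}).$$

Minimax play by P2 gives the reverse inequality. Averaging over $n$ shows that $v=f(Q^*)$. Thus $Q^*$ is an optimal Q-vector, with $H=FQ^*-ve$. Conversely, every optimal Q-vector with $f(Q)=v$ is a zero of $h$. $\square$

### A.2 Proof of Theorem 1

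For a finite interval $E$ of times, let $\tau_i(E)=\sum_{n\in E}\alpha_n(i)$. Call a sample path *balanced* if $\sum_n\alpha_n(i)=\infty$ for all $i$ and, for all $i,j$,

$$\tau_i(E)-\tau_j(E)\to0\quad\text{as }\min E\to\infty,\ \text{ uniformly over }E\text{ with }\max_{i'}\tau_{i'}(E)\le1.$$

Theorem 1 is the combination of the next two lemmas.

**Lemma 1.** *If Assumption 1 holds and $\sum_n\gamma(n)^2<\infty$, then $Q_n\to Q^*$ on almost every balanced path.*

*Proof.* We always have $\sum_n\alpha_n(i)^2\le\sum_k\gamma(k)^2$. Therefore the partial sums of

$$\sum_n\alpha_n(i)\big(r_n-r(i)\big)\qquad\text{and}\qquad\sum_n\alpha_n(i)\big(1_{\{s_{n+1}=s\}}-P(s|i)\big) \tag{A.6}$$

are $L^2$-bounded martingales, and they converge almost surely. Fix a balanced path on which they converge for all $i,s$. The rest of the proof is deterministic.

Fix a small $\sigma\in(0,1/2)$. Cut time into consecutive blocks $E=[n,m)$, ending each as soon as $\max_i\tau_i(E)\ge\sigma$. The path is balanced, $\alpha_n(i)\to0$, and the series converge. So every sufficiently late block has two properties:

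- $|\tau_i(E)-\sigma|\le\sigma^2$ for all $i$;
- each series in (A.6), summed over any subinterval of $E$, is at most $\sigma^2$ in absolute value.

Consider such a block, and put $u=1+\|Q_n-Q^*\|$ and $D=\max_{n\le t\le m}\|Q_t-Q_n\|$. The constants in $O(\cdot)$ below depend only on the game and on $f$. Summing (3.2) gives

$$Q_t(i)-Q_n(i)=\sum_{n\le k<t}\alpha_k(i)\,g(Q_k,i,s_{k+1})+O(\sigma^2),\qquad n\le t\le m.$$

Since $g$ is Lipschitz in $Q$, we get $D=O(\sigma(u+D))$, and hence $D=O(\sigma u)$ when $\sigma$ is small. Replacing $Q_k$ by $Q_n$ in the sum therefore costs $O(\sigma^2u)$. The two properties also give

$$\sum_{k\in E}\alpha_k(i)1_{\{s_{k+1}=s\}}=\sigma P(s|i)+O(\sigma^2).$$

Taking $t=m$ and collecting terms by the value of $s_{k+1}$, we obtain

$$Q_m=Q_n+\sigma h(Q_n)+O(\sigma^2u)=(1-2\sigma)Q_n+2\sigma G(Q_n)+O(\sigma^2u).$$

By Proposition 1, with $c=1-\beta$ and a constant $K$,

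$$\|Q_m-Q^*\|\le(1-2c\sigma)\|Q_n-Q^*\|+K\sigma^2u\le(1-c\sigma)\|Q_n-Q^*\|+K\sigma^2,$$

provided $K\sigma\le c$. Iterating over the blocks, the upper limit of $\|Q_n-Q^*\|$ along their starting times is at most $K\sigma/c$. Since $D=O(\sigma u)$, the upper limit over all times is $O(\sigma)$. Now let $\sigma\to0$. $\square$

The second lemma concerns only the learning rate and the visit counts.

**Lemma 2.** *Let Assumptions 2 and 3 hold. If $n\gamma(n)\to0$, or if Assumption 4 holds, then almost every path is balanced.*

*Proof.* We have $\tau_i([1,n])=\Gamma(N(n,i))\to\infty$. With one triplet there is nothing more to prove. Otherwise, eventually $\delta/2\le N(n,i)/n\le1-\delta/2$ for all $i$.

If $n\gamma(n)\to0$, balance follows at once from

$$0\le\Gamma(n)-\Gamma(N(n,i))\le\sum_{\delta n/2<k\le n}\gamma(k)\to0.$$

Now let Assumption 4 hold. We first show that, for some $C$ and all large $n$,

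$$\gamma(N(n,i))\le C\gamma(k)\qquad\text{for }n\le k\le2n. \tag{A.7}$$

For non-increasing $\gamma$ this is immediate from Assumption 2(1). In general, Baire's theorem gives a constant $C'$ and an open interval $U\subset(1-\delta/2,1)$ such that the supremum in Assumption 2(1) is at most $C'$ on a dense subset of $U$. Choosing a point of that subset just above $m/k$ shows that $\gamma(m)\le C'\gamma(k)$ whenever $m/k\in U$.

Given $y\in[\delta/4,1-\delta/2]$, choose $z\in(0,1)$ with $y/z\in U$. For large $k$ and $m/k$ near $y$, we then have $\gamma(m)\le C'\gamma(\lfloor zk\rfloor)=O(\gamma(k))$. Finitely many such neighborhoods cover $[\delta/4,1-\delta/2]$, which proves (A.7).

Fix a rational $x>0$. Take $n_0$ large and define $n_{l+1}=M(n_l,x)>n_l$ and the windows $W_l=(n_l,n_{l+1}]$. Then $\Gamma(n_{l+1})-\Gamma(n_l)\to x$. Hence $\Gamma(n_l)\sim lx$, and by (A.7), $\tau_i(W_l)\le2Cx$ for large $l$.

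Assumption 2(3) gives $\Gamma(2n)\sim\Gamma(n)$, so $\Gamma(n)^3=O(n)$. Averaging (A.7) over $k$ yields $\gamma(N(n,i))\le C\Gamma(2n)/n=O(\Gamma(n)^{-2})$. Therefore

$$A_i(n_l,x)=\tau_i(W_l)+\gamma(N(n_l,i))=\tau_i(W_l)+O(l^{-2}).$$

The sum of these terms over $l<q$ is $\Gamma(N(n_q,i))+O(1)$. By Assumptions 2(3) and 3, it is asymptotic to $\Gamma(n_q)$ for every $i$. If the terms of two divergent positive series have a limiting ratio, their partial sums have the same limiting ratio. So the limit in Assumption 4 equals 1, and

$$|\tau_i(W_l)-\tau_j(W_l)|\le o(1)\,\tau_j(W_l)+O(l^{-2}).$$

Any late interval $E$ consists of whole windows and at most two partial ones. If $\tau_j(E)\le1$, summing gives $|\tau_i(E)-\tau_j(E)|\le4Cx+o(1)$, uniformly as $\min E\to\infty$. Since $C$ does not depend on $x$, letting $x\to0$ completes the proof. $\square$
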